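# A Short Proof of the Doubly Exponential Decay of Inactive Weights under Adam

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rectifier networks trained with Adam and $L_2$ regularization tend to lose entire channels. Yaguchi et al. explained this with a theorem: the weights of an inactive unit decay doubly exponentially until they change sign. In this paper, we give a short proof of that theorem. We show that the root mean square in Adam's denominator falls by at least a fixed amount in every step, and the decay follows by telescoping. The proof keeps the bias corrections and needs no relation between the two momentum parameters. Like the original proof, it treats the regime in which Adam's constant $\epsilon$ has not taken over the denominator. The printed theorem omits this restriction and is false without one. We therefore also determine exactly for which parameters the unrestricted statement holds.

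## I. Introduction

Removing channels is a common way to make a deep neural network small enough for limited hardware. Yaguchi et al. [1] found that this happens by itself when a network with rectified linear units (ReLUs) is trained by Adam [2] with an $L_2$ penalty. A unit that is never activated receives no gradient from the loss, so only the penalty moves its weights. Their main theorem [1, Theorem III.2] states that such a weight satisfies $w_t=O(\exp(-2^t))$ while it stays positive. They deduce that order $\log\log(1/\delta)$ steps suffice to reach $w_t\le\delta$.

Their proof has several stages. It bounds the step length, derives a preliminary geometric decay of the weight, and inserts that decay into the second moment. It then cuts time into blocks on which the second-moment bound halves, and sums the contractions over the blocks. The outcome is that either $w_t$ is bounded by an expression of the form $C\exp(-c\rho^t)$, with $c>0$ and $\rho>1$, or $w_t$ has already fallen to a level set by $\epsilon$.

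In this paper, we first prove this result from a single inequality for the denominator, with no preliminary rate and no blocks. The same argument gives the printed form $O(\exp(-2^t))$ and a step count that stays bounded as $\delta$ decreases. Next, we show that the exception concerning $\epsilon$ cannot be dropped in general, and we prove the unrestricted statement for all parameters for which it is true.

Section II gives the setting and the idea, and Section III gives the results. We discuss earlier work in Section IV, apply the results to the parameters of [1] in Section V, and conclude in Section VI.

## II. Proposed Method

### A. Problem Setting

We consider one scalar weight of an inactive unit. Its gradient in step $t$ is $g_t=\lambda w_{t-1}$, where $\lambda>0$ is the regularization parameter. Starting from $m_0=v_0=0$, Adam in the form used in [1] computes

$$
\begin{aligned}
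m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
w_t&=w_{t-1}-\alpha\,\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)+\epsilon}},
\end{aligned}\tag{1}
$$

where $\alpha,\epsilon>0$ and $0<\beta_1,\beta_2<1$. By symmetry we take $w_0>0$. The *positive phase* is the set of all $t$ such that $w_0,\dots,w_t>0$.

Let $\sigma=\sqrt{\epsilon}/\lambda$. Unrolling the two moments turns (1) into

$$
w_{s+1}=w_s-\frac{\alpha M_s}{\sqrt{D_s^2+\sigma^2}},\qquad
M_s=\frac{\sum_{j=0}^s\beta_1^jw_{s-j}}{\sum_{j=0}^s\beta_1^j},\qquad
D_s=\left(\frac{\sum_{j=0}^s\beta_2^jw_{s-j}^2}{\sum_{j=0}^s\beta_2^j}\right)^{1/2}.\tag{2}
$$

Thus $M_s$ is a weighted mean and $D_s$ is a weighted root mean square of $w_0,\dots,w_s$.

### B. Reduction to the Denominator

Our method is to follow $D_s$ instead of $w_s$. To see why, take $\sigma=0$. The weights decrease, so the newest one is below both averages. A step that keeps the weight positive therefore satisfies

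$$
w_{s+1}\le\Big(1-\frac{\alpha}{D_s}\Big)w_s\le D_s-\alpha .
$$

Every new entry of the root mean square lies at least $\alpha$ below its current value. Hence $D_s$ falls at least linearly in time, and the weight stays beneath it.

## III. Theoretical Analysis

### A. Preliminaries

Let $s$ be in the positive phase. Then $M_0,\dots,M_s>0$, so $w_0>w_1>\dots>w_{s+1}$. An average lies between its smallest and largest entries, so

$$
w_s\le M_s,\qquad w_s\le D_s\le w_0=D_0. \tag{3}
$$

Using $\sqrt{D_s^2+\sigma^2}\le D_s+\sigma$ in (2), we obtain

$$
w_{s+1}\le\Big(1-\frac{\alpha}{D_s+\sigma}\Big)w_s. \tag{4}
$$

By its definition, $D_{s+1}^2$ is a convex combination of $D_s^2$ and $w_{s+1}^2$. The coefficient of $w_{s+1}^2$ is $1/\sum_{j=0}^{s+1}\beta_2^j\ge1-\beta_2$. If $w_{s+1}>0$, then $w_{s+1}^2$ is the smaller of the two terms, and so

$$
D_{s+1}^2\le\beta_2D_s^2+(1-\beta_2)w_{s+1}^2. \tag{5}
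$$

### B. Convergence Analysis

The main theorem follows from (3)–(5) alone, and its proof is Appendix A. The two propositions after it are complements, proved in Appendices B and C.

**Theorem III.1.** *Let $p=2/(1-\beta_2)$ and $N=2pw_0/\alpha$. Let $t$ be in the positive phase, and suppose that $w_t\ge\sigma$ or $\sigma\le\alpha/2$. Then $t<N$ and*

$$
w_t\le w_0\Big(1-\frac tN\Big)^p\le w_0\exp\!\big(-p\,(e^{t/N}-1)\big). \tag{6}
$$

*In particular, $w_t\le C\exp(-2^t)$ for a constant $C$ that depends only on $w_0$, $\alpha$ and $\beta_2$.*

When $\sqrt\epsilon\le\alpha\lambda/2$, positivity is thus the only hypothesis. For larger $\epsilon$, the bound holds until the weight drops below $\sigma$. The original proof makes the corresponding exception when it sets aside the case $w_\tau^2\le\epsilon$. The constant $\epsilon$ is rescaled there, and in our notation that case is the larger range $w_\tau\le\sigma/\sqrt{1-\beta_2}$. The conditions $\beta_1\le\beta_2$ and $w_t>\alpha/\sqrt{1-\beta_2}$, which also appear in that proof, are not needed here.

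To count steps, let $0<\delta<w_0$ and $\sigma\le\max\{\delta,\alpha/2\}$. If $w_0,\dots,w_t>\delta$, then the theorem gives

$$
t<N\min\Big\{1,\ \log\Big(1+\frac1p\log\frac{w_0}{\delta}\Big)\Big\}.
$$

The second term is the $\log\log(1/\delta)$ count of [1], and the first is independent of $\delta$. As in [1], the step that achieves $w_t\le\delta$ may overshoot zero, and nothing is claimed about the oscillation that follows.

The proof applies unchanged when $\beta_1=0$ or $\epsilon=0$. It also covers two variants of (1).

- If $\epsilon$ is added outside the square root, as in [2], then (3)–(5) hold with $\sigma=\epsilon/\lambda$.
- If the bias corrections are omitted, as in the appendix of [1], we keep the definition of $D_s$. The numerator in (2) is then at least $\alpha(1-\beta_1)w_s$ and the denominator is no larger. The theorem holds with $\alpha(1-\beta_1)$ in place of $\alpha$.

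The theorem in [1] specifies no constants, and we have not optimized $N$. The base $e^{1/N}$ in (6) can be smaller than the base reached in the original proof. A short version of the feedback step of that proof recovers the difference.

**Proposition III.2.** *Let $\rho=\min\{\beta_2^{-1/4},e^{\alpha/(2w_0)}\}$. Under the hypotheses of Theorem III.1,*

$$
w_t\le w_0\exp\Big(-\frac{\alpha}{3w_0}\cdot\frac{\rho^t-1}{\rho-1}\Big).
$$

*If $w_0\ge2\alpha$, then $\rho$ is at least the base obtained in the appendix of [1].*

Finally, we consider the statement exactly as printed in [1], with no exception for $\epsilon$.

**Proposition III.3.** *For the rule (1), let $r=\sqrt{\beta_1}$. There is a constant $C$ such that $w_t\le C\exp(-2^t)$ throughout the positive phase if and only if*

$$
\frac{\alpha\lambda}{\sqrt\epsilon}>\frac{1-r}{1+r}. \tag{7}
$$

*If (7) holds, the positive phase is finite. Otherwise, $w_t\ge r^tw_0$ for every $t$.*

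The formula $O(\exp(-2^t))$ is therefore valid only on finite ranges of time. The quantitative information is carried by explicit bounds such as (6).

## IV. Related Work

The closest work is that of Yaguchi et al. [1]. The model and the doubly exponential decay are theirs. So is the step of discarding the older momentum terms, which underlies (4). Proposition III.2 also uses their idea of inserting a geometric bound into the second moment, while Theorem III.1 avoids it. Mehta et al. [3] studied the same sparsity experimentally at about the same time.

Several later papers analyze Adam on low-dimensional objectives. Bai et al. [4] showed how a geometrically decaying second moment accelerates convergence on degenerate polynomials. They also reported superlinear convergence of RMSprop on a quadratic before a loss spike. Fong and Yang [5] proved that, on rank-one quadratics and for small $\epsilon$, the effective step size cannot stay far below the stability boundary forever. They give explicit exit times for RMSprop and use an adaptive Lyapunov function for Adam with $\beta_2>\beta_1^2$. Finite-time exit of this kind is thus known, and their analysis also covers trajectories that change sign. Our argument is shorter because it uses the monotonicity of the positive phase. Sabri [6] bounded the step taken by a weight whose gradient is dominated by the penalty, assuming that the weight varies slowly over a window. We are not aware of an earlier derivation of the theorem from a linear decrease of the denominator.

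Near a minimizer, $\epsilon$ dominates the denominator and Adam resembles the heavy-ball method [7]. Bock and Weiß [8] and Dereich et al. [9] proved local exponential convergence in this regime. The threshold in (7) is the critical-damping threshold of the limiting heavy-ball recursion. The concavity argument in Appendix C is the classical Sturm comparison argument in discrete form.

## V. Examples

The baseline setup of [1] has $\alpha=10^{-3}$, $\lambda=5\times10^{-4}$, $\beta_1=0.9$ and $\epsilon=10^{-8}$. We hold the step size constant, as the theorem does.

With $\epsilon$ inside the square root, as in (1), the left side of (7) is $0.005$ and the right side exceeds $0.025$. By Proposition III.3, $w_t\ge0.9^{t/2}w_0$ for all $t$. These parameters are therefore a counterexample to the unrestricted statement.

With $\epsilon$ outside the square root, as in [2], we have $\sigma=2\times10^{-5}\le\alpha/2$. Theorem III.1 then applies to the entire positive phase.

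## VI. Conclusions

We have given a short proof of the doubly exponential decay of inactive weights under Adam. Each new weight lies a fixed distance below the root mean square of the earlier ones. This root mean square therefore falls at least linearly, and the decay follows by telescoping. We have also found the exact condition on $\epsilon$ under which the bound $O(\exp(-2^t))$ holds on the whole positive phase.

## Appendices

### A. Decay under Adam (Theorem III.1)

Put $\eta=\alpha/2$, so that $N=pw_0/\eta$, and let $0\le s<t$. We first check that $D_s\ge\sigma$. If $w_t\ge\sigma$, this follows from $D_s\ge w_s\ge w_t$. If $\sigma\le\alpha/2$, then (4) and $w_{s+1}>0$ give $D_s>\alpha-\sigma\ge\sigma$.

Hence (4) yields

$$
0<w_{s+1}\le\Big(1-\frac{\eta}{D_s}\Big)w_s\le D_s-\eta, \tag{8}
$$

where the last step uses $w_s\le D_s$ and the positivity of the bracket. In particular $w_{s+1}^2\le D_s(D_s-\eta)$, so (5) gives

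$$
D_{s+1}^2\le D_s^2-(1-\beta_2)\eta D_s\le\Big(D_s-\frac{\eta}{p}\Big)^2 .
$$

Since $D_s>\eta>\eta/p$, we conclude that $D_{s+1}\le D_s-\eta/p$. Starting from $D_0=w_0$, we obtain

$$
0<D_s\le\frac{\eta}{p}(N-s)\qquad(0\le s\le t),
$$

and so $t<N$. For $s<t$, inserting this into (8) and applying Bernoulli's inequality gives

$$
\frac{w_{s+1}}{w_s}\le1-\frac{p}{N-s}\le\Big(\frac{N-s-1}{N-s}\Big)^p .
$$

The product telescopes to $w_t\le w_0(1-t/N)^p$. The second inequality in (6) holds because $-\log(1-y)=\sum_{k\ge1}y^k/k\ge e^y-1$ for $0\le y<1$. Finally, $t<N$ and $w_t\le w_0$ allow us to take $C=w_0\exp(2^N)$. ∎

### B. The Rate Constant (Proposition III.2)

By (8) and $D_s\le w_0$, we have $w_s\le w_0\rho^{-s}$ for $s\le t$. We claim that $D_s^2\le2w_0^2\rho^{-2s}$ for $s\le t$. This holds for $s=0$. It passes from $s$ to $s+1$ by (5), because

$$
2\beta_2\rho^2+1-\beta_2\le2\sqrt{\beta_2}+1-\beta_2=2-\big(1-\sqrt{\beta_2}\big)^2\le2 .
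$$

As $2\sqrt2<3$, (8) now gives $w_{s+1}\le w_s\exp(-\alpha\rho^s/(3w_0))$. Multiplying over $s<t$ proves the bound.

The base in [1] is $2^{1/(2\tau^*)}$. There the integer $\tau^*\ge1$ satisfies $(\tau^*+1)\max\{\xi,\beta_2\}^{\tau^*}\le1/2$, with a contraction factor $\xi\ge1-\alpha/w_0$. If $w_0\ge2\alpha$, then $\xi\ge e^{-2\alpha/w_0}$. Therefore $\rho^{-4}\le\max\{\xi,\beta_2\}\le4^{-1/\tau^*}$, that is, $\rho\ge2^{1/(2\tau^*)}$. ∎

### C. The Unrestricted Statement (Proposition III.3)

Suppose first that (7) fails, so that $(1+r)\alpha/\sigma\le1-r$. We show by induction that $w_{t+1}\ge rw_t>0$ for all $t$. If this holds at all earlier steps, then $0<w_{t-j}\le r^{-j}w_t$ for $0\le j\le t$. Thus

$$
M_t\le\frac{\sum_{j=0}^tr^j}{\sum_{j=0}^tr^{2j}}\,w_t=\frac{1+r}{1+r^{t+1}}\,w_t\le(1+r)w_t,
$$

and (2) gives $w_{t+1}\ge w_t-\alpha M_t/\sigma\ge rw_t$. Hence the positive phase is infinite and $w_t\ge r^tw_0$, so no constant $C$ exists.

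Now suppose that (7) holds. It suffices to show that the positive phase has a last element $T$, since then $C=w_0\exp(2^T)$ works. Assume instead that $w_t>0$ for all $t$. By (3) and (4), $w_t\to0$. By (5), $\limsup D_t^2\le\beta_2\limsup D_t^2$, so the bounded sequence $D_t$ also tends to $0$.

Let $S_t=\sum_{j=0}^t\beta_1^jw_{t-j}>0$. Then (2) reads $w_{t+1}-w_t=-b_tS_t$, where

$$
b_t=\frac{\alpha}{\sqrt{D_t^2+\sigma^2}\,\sum_{j=0}^t\beta_1^j}\ \longrightarrow\ (1-r^2)\frac{\alpha}{\sigma}>(1-r)^2
$$

by (7). For $t\ge1$, we substitute $w_t=S_t-r^2S_{t-1}$ and put $u_t=r^{-t}S_t>0$. This gives

$$
u_{t+1}-2u_t+u_{t-1}=-\frac{b_t-(1-r)^2}{r}\,u_t .
$$

The right side is at most $-\kappa u_t$ for some $\kappa>0$ and all $t\ge t_0$. So $(u_t)_{t\ge t_0}$ is concave. An infinite concave sequence that stays positive is nondecreasing, and hence $u_t\ge u_{t_0}$. Its second differences are then at most $-\kappa u_{t_0}$, so its increments tend to $-\infty$. This contradicts $u_t>0$. ∎
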